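# Complexity Bounds for Near-Optimal Ellipsoidal Rounding of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\Re^n$ be a convex body given by an exact separation oracle, with $B(0,1)\subset K\subset B(0,R)$. Let $\rho^*$ be the least ratio $\rho$ such that $K$ contains an ellipsoid $E$ and lies in a translate of $\rho E$. We give a deterministic algorithm, in the real number model, that for any integer $k\ge1$ and $0<\epsilon\le1$ attains the ratio $(1+\epsilon)\rho^*+O(n/(\epsilon^6\sqrt k))$ in $(n\ln R/\epsilon)^{O(1)}n^{O(k)}$ operations and oracle calls. In particular, for fixed $\epsilon$ the ratio $\rho^*+\epsilon n$ is attained in polynomial time. We also prove a lower bound, which matches in the following sense. Fix $\gamma>1$, and let $R=3n$ and $\sqrt{n\ln n}\le d\le n/(120\gamma)$. For large $n$, the number of calls needed to attain the ratio $\gamma d$ on all bodies with $\rho^*\le d$ is $\exp(\Theta((n/d)^2\ln(d^2/n)))$, with or without randomization.

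**Keywords:** Ellipsoidal rounding, Banach–Mazur distance, separation oracle, maximum volume inscribed ellipsoid.

## 1 Introduction

Let $K\subset\Re^n$, $n\ge 2$, be a convex body. For $X\succ0$ write $E(c,X)=\{x \mid (x-c)^TX^{-1}(x-c)\le1\}$. We call $(c,z,X)$ a $\rho$-*rounding* of $K$ if

$$E(c,X)\subset K\subset E(z,\rho^2X).$$

The least possible ratio $\rho^*=\rho^*(K)$ is the Banach–Mazur distance from $K$ to the Euclidean ball. We allow the two centers to differ. If a common center is wanted, $z$ may be replaced by $c$ at the price of replacing $\rho$ by $2\rho-1$. Our subject is the complexity of finding a rounding whose ratio is close to $\rho^*$.

Roundings are used in integer programming and volume computation, and they are one of the main reasons for computing the maximum volume inscribed ellipsoid (MVIE) [2]. By John's theorem [9] the MVIE gives an $n$-rounding, and a simplex has $\rho^*=n$. For a particular body, however, the MVIE can be far from the best choice. The double cone

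$$\{(t,x)\in\Re\times\Re^{n-1} \mid |t|+\sqrt{n-1}\,\|x\|\le\sqrt n\}$$

has $\rho^*\le\sqrt2$, while its MVIE, the unit ball, gives the ratio $\sqrt n$.

Throughout we assume that $B(0,1)\subset K\subset B(0,R)$, where $R\ge2$. An affine function $\ell$ is called a *valid inequality* if $\ell\ge0$ on $K$. The body is given by an oracle that on input $x$ either asserts that $x\in K$, or returns a valid $\ell$ with $\ell(x)<0$. An *operation* is an oracle call, a comparison, or an arithmetic operation or square root on real numbers.

Known polynomial algorithms have guarantees stated in terms of the dimension, or of the symmetry of $K$. For a polytope with $m$ explicit inequalities, Anstreicher [2], improving on Khachiyan and Todd [12], finds an inscribed ellipsoid with at least $e^{-\epsilon}$ times the maximum volume in

$$O(m^{3.5}\ln(mR/\epsilon)) \tag{1}$$

operations, and hence an $O(n)$-rounding. Xiong and Freund [16] obtain the ratio $\sqrt{n/\mathrm{sym}(K)}$ for explicit polytopes, where $\mathrm{sym}(K)\in[1/n,1]$ is Minkowski's measure of symmetry. With only an oracle, the shallow cut method [8, Section 4.6] and the volumetric method [1] give the ratio $O(n^{3/2})$ deterministically, and the test points of [13] save a factor $\sqrt{\ln n}$. Random sampling gives $O(n)$ [10]. On the negative side, polynomially many calls cannot guarantee the ratio $o(n/\ln n)$ even for symmetric bodies; see [4, 6, 7].

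We obtain a guarantee relative to $\rho^*$ itself. For every integer $k\ge1$ and $0<\epsilon\le1$, our deterministic algorithm (Theorem 5.2) finds a rounding with ratio at most

$$(1+\epsilon)\rho^*+O\left(\frac{n}{\epsilon^6\sqrt k}\right) \tag{2}$$

in

$$(n\ln R)^{O(1)}+\left(\frac n\epsilon\right)^{O(1)}\left(2+\frac{n\ln n}{k}\right)^{O(k)} \tag{3}$$

operations. Since $\rho^*\le n$, it follows that for each fixed $\epsilon$ a $(\rho^*+\epsilon n)$-rounding of any convex body can be found in polynomial time. We know of no earlier result of this kind, even for randomized algorithms or explicit polytopes. The case $k=\epsilon=1$ already lowers the deterministic ratio from $O(n^{3/2})$ to $O(n)$.

The growth of (3) with $k$ cannot be avoided. Fix $\gamma>1$, and let $R=3n$ and $\sqrt{n\ln n}\le d\le n/(120\gamma)$. We show (Corollary 6.2) that for large $n$ the number of oracle calls needed to find a $\gamma d$-rounding of every body with $\rho^*\le d$ is

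$$\exp\left(\Theta\left(\frac{n^2}{d^2}\ln\frac{d^2}{n}\right)\right), \tag{4}$$

where the constants depend on $\gamma$. The lower bound holds for randomized algorithms with unlimited computation, while the upper bound counts all operations. Thus the complexity passes from polynomial at $d=\Theta(n)$ to nearly exponential as $d$ approaches $\sqrt n$.

There are two obstacles to (2). The first is that the rounding problem is not convex. We overcome this with the products of slacks and the matrix geometric mean used in [12] and [2, Lemma 4.1], which turn out to be compatible with the outer containment as well. The second is that neither containment can be tested to within a constant factor using polynomially many calls. We therefore test the two together. Our test either finds a violation, or returns a different pair of ellipsoids that is a true rounding of almost the same ratio.

**Notation:** $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\mathrm{ldet}\,X=\ln\det X$. We write $\|a\|_X=(a^TXa)^{1/2}$, so that an affine function $\ell$ is nonnegative on $E(c,X)$ exactly when $\|\nabla\ell\|_X\le\ell(c)$. The Euclidean ball with center $x$ and radius $r$ is $B(x,r)$. The support function of a compact set $C$ is $h_C(w)=\max_{x\in C}w^Tx$. An ellipsoid in a polytope is $e^{-\kappa}$-*maximal* if it has at least $e^{-\kappa}$ times the volume of the MVIE.

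## 2 Preliminaries

We use the ellipsoid method [8, Chapter 3] in the following form. Let $G\subset\Re^N$ be a convex set that lies in a known ball of radius $r_1$ and contains a ball of radius $r_0$. Suppose that a routine, given a point, either accepts it or returns a halfspace that contains $G$ and does not have the point in its interior. Then the method reaches an accepted point within $O(N^2\ln(2r_1/r_0))$ steps, each costing $O(N^2)$ further operations. The accepted point need not belong to $G$. The method also finds a point of $K$ that maximizes a linear function to a given accuracy, with work polynomial in $n$, $\ln R$ and the logarithm of the inverse relative accuracy.

Two positive definite matrices $X$ and $Y$ can be made diagonal by one linear change of coordinates. In those coordinates their *geometric mean* is $X\#Y=(XY)^{1/2}$, and the Cauchy–Schwarz inequality gives

$$\|a\|^2_{X\#Y}\le\|a\|_X\|a\|_Y,\qquad \|x\|^2_{(X\#Y)^{-1}}\le\|x\|_{X^{-1}}\|x\|_{Y^{-1}}. \tag{5}$$

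For any affine $\ell$ we have

$$\ell(x)\ell(y)=\ell\left(\frac{x+y}2\right)^2-\frac14\left(\nabla\ell^T(x-y)\right)^2. \tag{6}$$

Under a change of coordinates $x\mapsto L^{-1}x$, the matrix $X$ of an ellipsoid becomes $L^{-1}XL^{-T}$.

**Lemma 2.1** *Let $X_1$ and $X_2$ be symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$, where $\Lambda\ge2$. In $O(n^3\ln\Lambda)$ operations one can find coordinates in which $X_1\preceq X_2^{-1}\preceq2X_1$.*

*Proof:* Starting from $(X_1,X_2)$, repeatedly replace a pair $(A,A')$ by $((A+A')/2,\ 2(A^{-1}+A'^{-1})^{-1})$. In coordinates that make $X_1$ and $X_2$ diagonal, this acts separately on each pair $(a,a')$ of diagonal entries. It preserves $aa'$. After the first step $r=a/a'\ge1$, and each later step replaces $r-1$ by $(r-1)^2/(4r)\le(r-1)/4$. After $O(\ln\Lambda)$ steps we therefore have $aa'\le a^2\le2aa'$, which says that $X_1\preceq AX_2^{-1}A\preceq2X_1$. Take $L$ with $A=LL^T$. □

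The next lemma collects what we need about approximations of the MVIE. Stability estimates of the kind used in its proof go back to [15].

**Lemma 2.2** *There are absolute constants $\kappa_0,\kappa_1\in(0,1]$ with the following property. Let $E(u,U)$ be $e^{-\kappa_0/n^2}$-maximal in a polytope $\mathcal P$. Then*

1. *$(x-u)^TU^{-1}(x'-u)\ge-2n$ for all $x,x'\in\mathcal P$.*
2. *If $2\ell(u)<\|\nabla\ell\|_U$, then no ellipsoid in $\mathcal P\cap\{\ell\ge0\}$ is $e^{-\kappa_1}$-maximal in $\mathcal P$.*

*Proof:* Choose coordinates in which the MVIE is $B(0,1)$. We first show that an $e^{-\kappa}$-maximal ellipsoid $E(c,Y^2)$, with $Y\succ0$ and $\kappa\le1$, satisfies

$$\|c\|=O(\sqrt\kappa),\qquad \lambda_i=1+O(\sqrt\kappa)\ \text{ for each eigenvalue }\lambda_i\text{ of }Y. \tag{7}$$

By convexity $c/2+\frac12(I+Y)B(0,1)\subset\mathcal P$, so $\sum_i\ln((1+\lambda_i)/2)\le0$. Subtracting $\frac12\sum_i\ln\lambda_i\ge-\kappa/2$ gives $\sum_i\ln\cosh(\frac12\ln\lambda_i)\le\kappa/2$. Each term is nonnegative, so $|\ln\lambda_i|=O(\s\kappa^{1/2})$. Next, every inequality $\ell$ of $\mathcal P$ has $\|\nabla\ell\|_Y^2\le\ell(0)\ell(c)$, by (5). Hence $E(c/2,Y+cc^T/4)\subset\mathcal P$, by (6). Comparing volumes gives $c^TY^{-1}c\le4(e^\kappa-1)$, and (7) follows.

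By John's conditions [9, 3] there are unit vectors $a_i$, with $a_i^Tx\le1$ on $\mathcal P$, and probabilities $\mu_i$, such that $\sum\mu_ia_i=0$ and $\sum\mu_ia_ia_i^T=I/n$. For $x,x'\in\mathcal P$ we obtain the known inequality

$$0\le\sum_i\mu_i(1-a_i^Tx)(1-a_i^Tx')=1+x^Tx'/n.$$

Taking $x'=-x/\|x\|$ shows that $\|x\|\le n$. By (7), the expression in part 1 then differs from $x^Tx'$ by $O(n\sqrt{\kappa_0})$. This proves part 1 for small $\kappa_0$.

For part 2 we may assume that $\|\nabla\ell\|=1$. By (7) the hypothesis gives $\ell(0)\le\frac12+O(\sqrt{\kappa_0})$. An $e^{-\kappa_1}$-maximal ellipsoid on which $\ell\ge0$ would give $\ell(0)\ge1-O(\sqrt{\kappa_1})$. These are incompatible for small $\kappa_0$ and $\kappa_1$. □

For a finite set $S$ define

$$D_k(S)=\left\{\frac1k\sum_{i=1}^k(s_i-s_i')\ \Big|\ s_i,s_i'\in S\right\},\qquad |D_k(S)|\le\binom{|S|+k}{k}^2.$$

The following lemma says when optimizing in these directions recovers a convex set. Its proof uses Maurey's sampling argument [14], whose algorithmic use for bilinear problems is developed in [5].

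**Lemma 2.3** *Let $C'\subset C\subset\mathrm{conv}\,S$ be nonempty compact convex sets, and let $H\succ0$. Suppose that $S$ has diameter at most $\alpha$ in the norm $\|\cdot\|_H$, and that $C'$ has diameter at most $\beta$ in the norm $\|\cdot\|_{H^{-1}}$. If $h_{C'}(w)\ge h_C(w)-1/k$ for all $w\in D_k(S)$, then every point of $C$ is within Euclidean distance $(\alpha\beta/\sqrt k+1/k)^{1/2}$ of $C'$.*

*Proof:* Let $x\in C$, let $\hat x$ be the nearest point of $C'$, and put $w=x-\hat x$. Then $h_{C'}(w)=w^T\hat x$. Choose independent random points $s_i,s_i'\in S$, $i=1,\ldots,k$, with means $x$ and $\hat x$ respectively. Let $\tilde w=\frac1k\sum(s_i-s_i')$. Then $\mathbf E\tilde w=w$ and $\mathbf E\|\tilde w-w\|_H^2\le\alpha^2/k$. If $x'$ maximizes $\tilde w$ over $C'$, then

$$\begin{aligned}\tilde w^Tx-1/k\le\tilde w^Tx'&=w^Tx'+(\tilde w-w)^T\hat x+(\tilde w-w)^T(x'-\hat x)\\&\le w^T\hat x+(\tilde w-w)^T\hat x+\beta\|\tilde w-w\|_H.\end{aligned}$$

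Taking expectations gives $\|w\|^2\le\alpha\beta/\sqrt k+1/k$. □

## 3 The rounding problem

Finding the best rounding is the problem

$$\begin{array}{ll}\min&\rho\\ \text{s.t.}&\|\nabla\ell\|_X^2\le\ell(c)^2\quad\text{for all valid }\ell,\\ &\|p-z\|_{X^{-1}}^2\le\rho^2\quad\text{for all }p\in K,\\ &c\in K,\quad X\succ0.\end{array}$$

The second family of constraints is convex in $(z,X)$, but the first is not convex in $(c,X)$. Substituting $X^{1/2}$ as the variable repairs the first family and spoils the second. We instead follow [12, 2], and replace one factor $\ell(c)$ by the slack at a known center.

Fix $0<\eta\le1/50$. Suppose that we have a $\rho$-rounding $(y,z_0,Y)$ with $\rho\le R$. For $\sigma\ge1$ let $G(\sigma)$ be the convex set of $(x,z,X)$ such that $x\in K$, $X\succ0$, and

$$\|\nabla\ell\|_X^2\le\ell(y)\ell(x)\quad\text{for all valid }\ell,\qquad\quad \|p-z\|^2_{X^{-1}}\le\sigma^2\quad\text{for all }p\in K. \tag{8}$$

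By (6), every point of $G(\sigma)$ gives a $\sigma$-rounding $((x+y)/2,z,X)$. The next lemma shows that the restriction (8) allows us to move about halfway from $\rho$ to $\rho^*$, on a logarithmic scale.

**Lemma 3.1** *If $(1+\eta)\sqrt{\rho\rho^*}\le\sigma\le2R$, then $G(\sigma)$ contains a ball of radius $\eta/(8R^2)$, and lies in a ball of radius $O(\sqrt nR^2)$ about the origin.*

*Proof:* Let $(c^*,z^*,X^*)$ be a $\rho^*$-rounding, and put $X=Y\#X^*$ and $\sigma_0=\sqrt{\rho\rho^*}\le R$. By (5), $\|\nabla\ell\|_X^2\le\ell(y)\ell(c^*)$ for every valid $\ell$.

Consider the smallest ball containing $K$ in the norm $\|\cdot\|_{X^{-1}}$, with center $z$ and radius $r$. Its center lies in the convex hull of the contact points, so $z=\mathbf Ep$ for a random contact point $p\in K$. By (5) and the Cauchy–Schwarz inequality,

$$r^2=\mathbf E\|p-z\|^2_{X^{-1}}\le\left(\mathbf E\|p-z\|_{Y^{-1}}^2\right)^{1/2}\left(\mathbf E\|p-z\|^2_{(X^*)^{-1}}\right)^{1/2}.$$

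The mean minimizes the expected squared distance in any Euclidean norm. We may therefore replace $z$ by $z_0$ in the first factor and by $z^*$ in the second, which gives $r^2\le\rho\rho^*$. Thus $(c^*,z,X)\in G(\sigma_0)$. Since $B(0,1)\subset K$, we also have $\sigma_0^2X\succeq I$.

Let $t=\eta/4$, and take any $(x',z',X')$ with

$$x'\in(1-t)c^*+tB(0,1),\qquad\|z'-z\|\le t,\qquad(1-2t)X\preceq X'\preceq(1-t)X.$$

Then $x'\in K$, and $\ell(x')\ge(1-t)\ell(c^*)$ for valid $\ell$, so the first family in (8) holds. For $p\in K$,

$$\|p-z'\|_{X'^{-1}}\le\sigma_0(1+t)/\sqrt{1-2t}\le(1+\eta)\sigma_0\le\sigma.$$

These points include a ball of radius $t/(2R^2)$, using the Frobenius norm on matrices. Finally, every $(x,z,X)\in G(\sigma)$ has $\|x\|\le R$, $X\preceq R^2I$ and $\|z\|\le\sigma R$. □

## 4 Testing a pair of ellipsoids

We now construct a substitute for a separation routine for $G(\sigma)$. It uses two auxiliary ellipsoids, which are kept from one call to the next. Neither is required to be contained in $K$ or to contain $K$.

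The first comes from a list $\mathcal L$ of valid inequalities, initially $R\pm x_i$, $i=1,\ldots,n$. These define a polytope $\mathcal P\supset K$. We let $E(u,U)$ be $e^{-\kappa_0/n^2}$-maximal in $\mathcal P$, computed by the algorithm of [2] within the bound (1). A valid inequality $\ell$ is *regular* if $\|\nabla\ell\|_U\le2\ell(u)$. To *update* with an irregular inequality is to append it to $\mathcal L$ and recompute $E(u,U)$.

The second comes from a finitely supported probability distribution $\lambda$ on $K$, initially uniform on the $2n$ signed coordinate vectors. Let $v$ and $V$ be its mean and covariance, and put $W=4nV$. A point $p\in K$ is *regular* if $p\in E(v,W)$. To update with an irregular point $p$ is to multiply $\lambda$ by $1-1/(2n)$ and add mass $1/(2n)$ at $p$. This is a fixed-step version of the iteration in [11].

At the start and after each update, we continue updating until every point in the support of $\lambda$ is regular and $u\in K$. The latter is possible because an inequality returned by the oracle at $u$ is irregular.

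**Lemma 4.1** *There are at most $O(n\ln R)$ updates in total. At all times the logarithms of the eigenvalues of $U$ and $W$ are bounded in absolute value by a polynomial in $n$ and $\ln R$.*

*Proof:* The volume of the MVIE of $\mathcal P$ starts at that of $B(0,R)$, and is never below that of $B(0,1)$. By part 2 of Lemma 2.2, each update of $\mathcal L$ multiplies it by at most $e^{-\kappa_1}$.

With $\tau=1/(2n)$, an update of $\lambda$ replaces $V$ by $(1-\tau)(V+\tau(p-v)(p-v)^T)$. This multiplies $\det V$ by at least $(1-\tau)^n(1+4n\tau)\ge3/2$. Initially $\det V=n^{-n}$, and always $\det V\le(R^2/n)^n$, since $\mathrm{tr}\,V\le R^2$.

The last claim follows from $U\preceq nR^2I$, $V\preceq R^2I$ and the lower bounds on the determinants. □

Define the finite sets

$$S=\left\{u+\frac{2nU\nabla\ell}{\ell(u)}\ \Big|\ \ell\in\mathcal L\right\},\qquad T=\{V^{-1}(v-p)\mid p\in\mathrm{supp}\,\lambda\}.$$

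By Lemma 4.1, both have $O(n\ln(nR))$ elements.

**Lemma 4.2**

1. *$K\subset\mathrm{conv}\,S$, and $\|s-u\|_{U^{-1}}\le2n$ for all $s\in S$.*
2. *$0\in\mathrm{conv}\,T$, and $-\nabla\ell\in\ell(v)\,\mathrm{conv}\,T$ for every valid $\ell$. Moreover $\|t\|_W\le4n$ for all $t\in T$.*

*Proof:* For part 1 take $u=0$ and $U=I$. If $x\in\mathcal P$, then by part 1 of Lemma 2.2 the vector $-x/(2n)$ belongs to the polar of $\mathcal P$. Since $\mathcal P$ is bounded, that polar is $\mathrm{conv}\{-\nabla\ell/\ell(0)\mid\ell\in\mathcal L\}$. Hence $x\in\mathrm{conv}\,S$. The norm bound follows from $B(0,1)\subset\mathcal P$.

For part 2, the $\lambda$-average of the vectors $V^{-1}(v-p)$ is zero. If $\ell$ is valid, the weights $\lambda(p)\ell(p)$ are nonnegative and sum to $\ell(v)$, and

$$\sum_p\lambda(p)\ell(p)V^{-1}(v-p)=-\nabla\ell.$$

Finally $\|V^{-1}(v-p)\|_W=\sqrt{4n}\,\|p-v\|_{V^{-1}}\le4n$, because $p$ is regular. □

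For an interior point $c$ of $K$, let $K_c^\circ=\{g\mid g^T(x-c)\le1\text{ for all }x\in K\}$. Its support function at $w$ is $\inf\{t>0\mid c+w/t\in K\}$. Bisection on $t$ therefore finds $g\in K^\circ_c$ maximizing $w^Tg$ to within $1/k$. We take $g=-\nabla\ell/\ell(c)$, where $\ell$ is the last inequality returned by the oracle, or $g=0$ if none was returned.

The test below is given the current $\rho$-rounding $(y,z_0,Y)$, with $\rho\le R$. It examines the two proposed inclusions $E(c_0,X)\subset K\subset E(z,\sigma^2X)$.

**ALGORITHM (Test):**

> Given $c_0\in K$, $z$, $X\succ0$, $\sigma\ge1$.
>
> **Repeat**
>
> 1. Let $H=(W^{-1}+\rho^{-2}Y^{-1})^{-1}$. Using Lemma 2.1, pass to coordinates in which $U+Y\preceq H^{-1}\preceq2(U+Y)$.
> 2. Let $c=(1-3\eta)c_0+\eta(u+v+y)$.
> 3. For each $w\in D_k(S)$, find $p_w\in K$ maximizing $w^Tp$ to within $1/k$.
> 4. For each $w\in D_k(T/\eta)$, find $g_w\in K_c^\circ$ maximizing $w^Tg$ to within $1/k$. Let $\ell_w(x)=1-g_w^T(x-c)$.
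> 5. If some $p_w$ or $\ell_w$ is irregular, update with it.
>
> **Until** step 5 makes no update.
>
> If some $p_w\notin E(z,\sigma^2X)$, or some $\ell_w$ has $\|\nabla\ell_w\|_X>\ell_w(c_0)$, return it. Otherwise return the rounding (11) below.

The point $c$ is interior, since in the original coordinates $K\supset E(y,Y)\supset B(y,1/R)$, and hence $K\supset B(c,\eta/R)$. Together with Lemma 4.1, this shows that each direction in steps 3 and 4 costs a number of operations polynomial in $n$, $\ln R$, $k$ and $\ln(1/\eta)$.

**Theorem 4.3** *If the test returns neither a point nor an inequality, then it returns a $\rho^+$-rounding of $K$ with*

$$\rho^+\le(1+\eta)\left(\frac{\sigma}{1-3\eta}+\eta\rho\right)+\Delta,\qquad\text{where }\Delta=\frac{800\,n}{\eta^6\sqrt k}.$$

*Proof:* We work in the coordinates of the last pass, in which all $p_w$ and $\ell_w$ were regular. Let $Q=\mathrm{conv}\{p_w\}$ and $Q'=\mathrm{conv}\{g_w\}$. From $H\preceq\rho^2Y\preceq\rho^2H^{-1}$ we obtain $H\preceq\rho I$. We also have $H\preceq U^{-1}$ and $H\preceq W$. These facts let us apply Lemma 2.3 to both $K$ and $K_c^\circ$ in the same Euclidean norm.

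By Lemma 4.2, $K\subset\mathrm{conv}\,S$, and $S$ has $H$-diameter at most $4n$. The set $Q$ lies in both $E(v,W)$ and $E(z_0,\rho^2Y)$, so for $p,p'\in Q$,

$$\|p-p'\|^2_{H^{-1}}=\|p-p'\|^2_{W^{-1}}+\rho^{-2}\|p-p'\|^2_{Y^{-1}}\le8.$$

Lemma 2.3 thus applies to $Q\subset K$, with $\alpha\beta=4\sqrt8\,n$.

The points $c_0,u,v,y$ all lie in $K$, so every valid $\ell$ satisfies

$$\ell(u)+\ell(v)+\ell(y)\le\ell(c)/\eta,\qquad \ell(c_0)\le\ell(c)/(1-3\eta). \tag{9}$$

By (9) and Lemma 4.2, $K_c^\circ\subset\mathrm{conv}(T/\eta)$, and $T/\eta$ has $H$-diameter at most $8n/\eta$. Since $\ell_w$ is regular, $\ell_w(c)=1$, and $E(y,Y)\subset K$,

$$\|g_w\|_{H^{-1}}^2\le2\left(\|g_w\|_U^2+\|g_w\|_Y^2\right)\le2\left(4\ell_w(u)^2+\ell_w(y)^2\right)\le8/\eta^2.$$

Lemma 2.3 thus applies to $Q'\subset K_c^\circ$, with $\alpha\beta=16\sqrt8\,n/\eta^2\le46n/\eta^2$. In summary,

$$K\subset Q+B(0,\delta),\qquad K_c^\circ\subset Q'+B(0,\delta),\qquad\text{where }\delta^2=\frac{50\,n}{\eta^2\sqrt k}. \tag{10}$$

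Let $\theta=\eta^3/8$. Because $H\preceq\rho I$, the two bounds in the $H^{-1}$-norm also give

$$\theta\|p-p'\|^2\le\eta\rho\quad(p,p'\in Q),\qquad\quad\theta\|g\|^2\le\eta\rho\quad(g\in Q').$$

We next use the fact that no violation was found. Put $\bar\sigma=\sigma/(1-3\eta)$ and $\bar X=(1-3\eta)\sigma X$. By (9), $\|g_w\|_X\le1/(1-3\eta)$. Consequently

$$\|p-z\|^2_{\bar X^{-1}}\le\bar\sigma\quad(p\in Q),\qquad\quad\|g\|^2_{\bar X}\le\bar\sigma\quad(g\in Q').$$

The errors in (10) could be large in these norms, so we modify $\bar X$ by limiting its eigenvalues. Define

$$Z=(\bar X+\theta I)(I+\theta\bar X)^{-1},\qquad r=\sqrt{\bar\sigma+\eta\rho}+\delta/\sqrt\theta.$$

Checking one eigenvalue at a time gives

$$\theta I\preceq Z\preceq\theta^{-1}I,\qquad Z\preceq\bar X+\theta I,\qquad Z^{-1}\preceq\bar X^{-1}+\theta I.$$

Hence $\|g\|_Z^2\le\bar\sigma+\eta\rho$ on $Q'$. By (10), $\|g\|_Z\le r$ on $K_c^\circ$, which means that $E(c,Z/r^2)\subset K$.

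For the outer inclusion, fix $p_0\in Q$ and let $z^+$ minimize the nonnegative quadratic

$$q(p)=\|p-z\|^2_{\bar X^{-1}}+\theta\|p-p_0\|^2.$$

For $p\in Q$ we have

$$\|p-z^+\|^2_{Z^{-1}}\le\|p-z^+\|^2_{\bar X^{-1}+\theta I}=q(p)-q(z^+)\le\bar\sigma+\eta\rho.$$

By (10), $K\subset E(z^+,r^2Z)$. It follows that

$$(c,\ z^+,\ Z/r^2) \tag{11}$$

is an $r^2$-rounding. Finally,

$$r^2\le(1+\eta)(\bar\sigma+\eta\rho)+(1+1/\eta)\delta^2/\theta,$$

and the last term is at most $\Delta$. □

## 5 Main stage and preliminary stage

The main stage applies the ellipsoid method to $G(\sigma)$ for a grid of values of $\sigma$, and then repeats from the best rounding found. The sets $G(\sigma)$ are expressed in the original coordinates.

**ALGORITHM (Main stage):**

> Given $k$ and $\epsilon$. Set $\eta=\epsilon/50$, $(y,z_0,Y)=(0,0,I)$, $\rho=R$.
>
> **Do** $\lceil3\ln(4R/\epsilon)\rceil$ times (Outer iteration)
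>
> 1. For each $\sigma=(1+\eta)^i\le(1+\eta)^2\rho$, $i\ge0$, run the ellipsoid method on $G(\sigma)$ for the $O(n^4\ln(nR/\eta))$ steps prescribed by the radii in Lemma 3.1. At a point $(x,z,X)$:
>    - If $x\notin K$ or $X\not\succ0$, cut with the violated condition.
>    - Otherwise call the test with $c_0=(x+y)/2$. If it returns a point or an inequality, cut with the corresponding constraint in (8). If it returns a rounding, record it and go to the next $\sigma$.
> 2. Replace $(y,z_0,Y)$ and $\rho$ by the best recorded rounding and its ratio, if that ratio is less than $\rho$.
>
> **End**

**Theorem 5.1** *The main stage returns a $\rho$-rounding with $\rho\le(1+\epsilon)\rho^*+4\Delta$. It uses*

$$\left(\frac{n\ln R}{\epsilon}\right)^{O(1)}\left(2+\frac{n\ln(nR)}{k}\right)^{O(k)}$$

*operations.*

*Proof:* A point returned by the test gives a violated convex constraint in (8). So does a returned inequality, since by (6)

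$$\|\nabla\ell\|_X^2>\ell((x+y)/2)^2\ge\ell(x)\ell(y).$$

All cuts are therefore valid for $G(\sigma)$.

Since $\rho^*\le\rho$, one of the values of $\sigma$ tried in an outer iteration lies between $(1+\eta)\sqrt{\rho\rho^*}$ and $(1+\eta)^2\sqrt{\rho\rho^*}$. By Lemma 3.1, a rounding is recorded for this value. For $\eta\le1/50$ we have $(1+\eta)^3/(1-3\eta)\le1+7\eta$. Theorem 4.3 then shows that the ratio at the end of the outer iteration is at most

$$(1+7\eta)\sqrt{\rho\rho^*}+2\eta\rho+\Delta\le\left(\tfrac12+9\eta\right)\rho+\tfrac12\rho^*+\Delta.$$

The right-hand side is an affine function of $\rho$ with slope at most $0.68<e^{-1/3}$. Its fixed point is

$$\frac{\rho^*+2\Delta}{1-18\eta}\le(1+0.6\epsilon)\rho^*+4\Delta.$$

The final ratio exceeds this by at most $\epsilon/4$. Since $\rho^*\ge1$, the first claim follows.

The test is called $(n\ln R/\epsilon)^{O(1)}$ times, and by Lemma 4.1 there are only $O(n\ln R)$ repeated passes in all. Each pass uses at most $2\binom{M+k}{k}^2\le2(e(M+k)/k)^{2k}$ directions, where $M=O(n\ln(nR))$. The cost of each direction and each update is polynomial, and factors polynomial in $k$ are absorbed in $2^{O(k)}$. □

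As in [2], a preliminary rounding confines the effect of $R$ to the inexpensive part of the computation.

**Theorem 5.2** *Let $K$ be given by a separation oracle, with $B(0,1)\subset K\subset B(0,R)$. For any integer $k\ge1$ and $0<\epsilon\le1$, a rounding with ratio at most (2) can be computed deterministically in the number of operations (3).*

*Proof:* As a preliminary stage, run the main stage with $k=\epsilon=1$. Since $\rho^*\le n$, this gives an $O(n)$-rounding in $(n\ln R)^{O(1)}$ operations. Change coordinates so that its inner ellipsoid becomes $B(0,1)$. This leaves $\rho^*$ unchanged and allows us to take $R=O(n)$. Now run the main stage afresh with the given $k$ and $\epsilon$. □

Taking $k=O(\epsilon^{-14})$ gives the ratio $\rho^*+\epsilon n$. Taking $k=O(\epsilon^{-14}(n/\rho^*)^2)$ gives the ratio $(1+\epsilon)\rho^*$. For the latter, $\rho^*$ need not be known: one doubles $k$ until $4\Delta$ is a small multiple of $\epsilon$ times the ratio obtained. We have not tried to optimize the constants or the powers of $\epsilon$.

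## 6 A lower bound

Let $\mathcal K(n,d)$ be the class of convex bodies $K\subset\Re^n$ with $B(0,1)\subset K\subset B(0,3n)$ and $\rho^*(K)\le d$. Our lower bound hides a single spike from the algorithm, as in [6, 7]. Here the spike is the centroid of a random face of a simplex, and the rest of the body is that simplex intersected with a ball.

**Theorem 6.1** *There are absolute constants $C_1\ge36$ and $c_1>0$ such that the following holds. Let $\gamma\ge1$ and $\gamma\sqrt{C_1n}\le d\le n/(120\gamma)$. Suppose that a randomized algorithm makes at most $N$ oracle calls and, for each $K\in\mathcal K(n,d)$ and each separation oracle for $K$, returns a $\gamma d$-rounding with probability at least $2/3$. Then*

$$N\ge\frac15\left(\frac{d^2}{C_1\gamma^2n}\right)^{c_1n^2/(\gamma^4d^2)}.$$

*Proof:* Put

$$r=\frac d3,\qquad j=\left\lfloor\left(\frac n{120\gamma d}\right)^2\right\rfloor,\qquad L=\frac{2n}{r\sqrt j}.$$

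Then $r\ge2\sqrt n$, $1\le j\le n/2$, and $720\gamma\le L\le720\sqrt2\,\gamma$. Let $\mathbf 1$ be the vector of ones, and $\mathbf 1_J$ the indicator vector of $J\subset\{1,\ldots,n\}$. For $|J|=j$ define

$$\Sigma=\{x\ge0\mid\mathbf 1^Tx\le2n\},\quad K_0=\Sigma\cap B(0,r),\quad v_J=\frac{2n}j\mathbf 1_J,\quad K_J=\mathrm{conv}(K_0\cup\{v_J\}).$$

We first check that these bodies belong to $\mathcal K(n,d)$ after translation by $-\mathbf 1$. We have $B(\mathbf 1,1)\subset K_0\subset K_J\subset\Sigma\subset B(\mathbf 1,3n)$, and $\rho^*(K_0)\le r$. Let $\Omega=B(0,1)+[-v_J/2,v_J/2]$. Since $K_J$ contains $B(\mathbf 1,1)$ and $[0,v_J]$, it contains a translate of $\Omega/2$. It also lies in a translate of $r\Omega$. Comparing support functions shows that $\Omega$ lies between $E(0,I+v_Jv_J^T/4)$ and $\sqrt2$ times that ellipsoid. Hence $\rho^*(K_J)\le2\sqrt2\,r\le d$.

Choose the oracle for $K_0$ as follows. At $x\notin\Sigma$ it returns the first violated inequality of $\Sigma$. At $x\in\Sigma$ with $\|x\|>r$ it returns $\ell(\xi)=r-g^T\xi$, where $g=x/\|x\|$. The oracle for $K_J$ can give the same answer, unless we are in the latter case and $g^Tv_J>r$, that is,

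$$\sum_{i\in J}g_i>\sqrt j/L. \tag{12}$$

Let $J$ be uniformly random, and fix a unit vector $g$. Call $i$ *large* if $g_i>1/(2L\sqrt j)$. There are at most $4L^2j$ large indices. The other indices contribute at most $\sqrt j/(2L)$ to the sum in (12). By the Cauchy–Schwarz inequality, (12) then forces $J$ to contain at least $t=\lceil j/(4L^2)\rceil$ large indices. The probability of this is at most

$$\binom jt\left(\frac{4L^2j}n\right)^t\le\left(\frac{16eL^4j}n\right)^t\le\left(\frac{C_1\gamma^2n}{d^2}\right)^{c_1n^2/(\gamma^4d^2)}=:q,$$

for suitable $C_1$ and $c_1$. Here we used $L^2j=36n^2/d^2$ and the bounds on $L$.

Next let $(c,z,X)$ be any fixed rounding of $K_0$. We claim that with probability at least $4/5$ it is not a $\gamma d$-rounding of $K_J$. Since $E(c,X)\subset\Sigma$, we have $\sqrt{X_{ii}}\le c_i$ and $\sum_ic_i\le2n$. Let $F=\{i\mid c_i\le40\}$, whose complement has at most $n/20$ elements. Put $a=\mathbf 1_{F\cap J}-(j/n)\mathbf 1_F$. This vector has mean zero, and the covariance of $\mathbf 1_J$ is at most $(j/n)I$. Therefore

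$$\mathbf E\|a\|_X^2\le\frac jn\sum_{i\in F}c_i^2\le80j,\qquad\mathbf E|J\setminus F|\le\frac j{20}.$$

By Markov's inequality, with probability at least $4/5$ we have both $\|a\|_X^2\le800j$ and $|F\cap J|\ge j/2$. In that case

$$a^Tv_J=\frac{2n}j\,|F\cap J|\left(1-\frac jn\right)\ge\frac n2.$$

If $E(z,\rho^2X)$ contains both $0$ and $v_J$, then $a^Tv_J\le2\rho\|a\|_X$. Hence $\rho\ge n/(4\sqrt{800j})>\gamma d$, which proves the claim.

Now run the algorithm on $K_0$ and on $K_J$ with the same random bits, chosen independently of $J$. With probability at least $\frac23\cdot\frac45$, the output on $K_0$ is correct for $K_0$ and incorrect for $K_J$. The queries made on $K_0$ do not depend on $J$, so the two runs differ with probability at most $Nq$. The algorithm therefore fails on $K_J$ with probability at least $8/15-Nq$. This must be at most $1/3$, so $N\ge1/(5q)$. □

**Corollary 6.2** *Fix $\gamma>1$. For sufficiently large $n$, and $\sqrt{n\ln n}\le d\le n/(120\gamma)$, the least number of oracle calls that suffices to find a $\gamma d$-rounding of every $K\in\mathcal K(n,d)$ is given by (4). This holds both for deterministic algorithms and for randomized algorithms with success probability $2/3$.*

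*Proof:* The function $s\ln(n/s)$ increases on $[1,n/e]$. Taking $s=n^2/d^2$ shows that the expression $(n^2/d^2)\ln(d^2/n)$ is at least $\ln n$. It therefore absorbs all polynomial factors.

Since $d^2/n\ge\ln n\to\infty$, the lower bound follows from Theorem 6.1. For the upper bound, apply Theorem 5.2 with $\epsilon=\min\{1,(\gamma-1)/2\}$ and $k=\lceil C(n/d)^2\rceil$. Here $C\ge1$ depends only on $\gamma$, and is chosen so that the second term of (2) is at most $\epsilon d$. It remains to note that $n\ln n/k\le(d^2/n)^2$. □

Taking $\gamma=2$ and $d=\epsilon n$ in Theorem 6.1 shows that, for small fixed $\epsilon$ and large $n$, the guarantee $\rho^*+\epsilon n$ requires $n^{\Omega(1/\epsilon^2)}$ calls. Thus the exponent of our approximation scheme must grow as $\epsilon\to0$, and no algorithm with polynomially many calls attains $\rho^*+o(n)$ on all bodies. We have not determined the best power of $1/\epsilon$ in that exponent, or the complexity when $\gamma$ grows with $n$.

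## References

[1] K.M. Anstreicher, "Ellipsoidal approximations of convex sets based on the volumetric barrier," *Math. Oper. Res.* 24 (1999) 193–203.

[2] K.M. Anstreicher, "Improved complexity for maximum volume inscribed ellipsoids," *SIAM J. Optim.* 13 (2002) 309–320. Numbering refers to the preprint of June 2001.

[3] K. Ball, "Ellipsoids of maximal volume in convex bodies," *Geom. Dedicata* 41 (1992) 241–250.

[4] I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete Comput. Geom.* 2 (1987) 319–326.

[5] S. Barman, "Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem," *SIAM J. Comput.* 47 (2018) 960–981.

[6] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika* 48 (2001) 63–105.

[7] F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski, "Optimal zonotope containment via adaptive Gaussian sampling," arXiv:2605.04183, 2026.

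[8] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[9] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 1948, 187–204.

[10] R. Kannan, L. Lovász, and M. Simonovits, "Random walks and an $O^*(n^5)$ volume algorithm for convex bodies," *Random Structures and Algorithms* 11 (1997) 1–50.

[11] L.G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.* 21 (1996) 307–320.

[12] L.G. Khachiyan and M.J. Todd, "On the complexity of approximating the maximal inscribed ellipsoid for a polytope," *Math. Programming* 61 (1993) 137–159.

[13] M. Kochol, "Constructive approximation of a ball by polytopes," *Math. Slovaca* 44 (1994) 99–105.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle* 1980–1981, École Polytechnique, Exposé 5.

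[15] S.P. Tarasov, L.G. Khachiyan, and I.I. Erlikh, "The method of inscribed ellipsoids," *Soviet Math. Doklady* 37 (1988) 226–230.

[16] Z. Xiong and R.M. Freund, "Symmetry-dependence in rounding of a convex body," arXiv:2608.30876, 2026.
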